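\documentclass[12pt,a4paper,leqno]{article}

\usepackage{amsmath,amsthm,amssymb}

\swapnumbers
\theoremstyle{definition}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{remark}[equation]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb E\,}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Variance of the top spacing\\ under increasing hazard rate:\\
how much of complete monotonicity survives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a square integrable i.i.d.\ sample with increasing hazard rate,
$\Var(X_{n:n}-X_{n-1:n})$ is decreasing and convex in $n$, and for $n\ge17$ its
first five differences alternate in sign. For every $n\ge2$, some truncated
exponential distribution gives the sixth difference the wrong sign. We find all
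pairs $(n,k)$ for which increasing hazard rate forces the $k$th difference at
$n$ to have the sign required by complete monotonicity.
\end{abstract}

The winner of a second-price auction gains the top spacing $X_{n:n}-X_{n-1:n}$
of the bidders' values. Answering a question of Landsberger, Tsirelson \cite{Ts}
proved that when the hazard rate is increasing, the mean of this gain is
decreasing, logarithmically convex and completely monotone in $n$. This note
determines how far that theorem extends from the mean to the variance. Decrease
survives, logarithmic convexity does not, and of complete monotonicity exactly
five orders survive for large $n$.

In what follows, $X_{1:n}\le\dots\le X_{n:n}$ are the order statistics of
independent random variables $X_1,\dots,X_n$ with a common nondegenerate
distribution function $F$, and $\Ex X_1^2<\infty$. As in \cite{Ts}, increasing
hazard rate means that $\phi=-\log(1-F):\mathbb R\to[0,\infty]$ is convex. For
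$n\ge2$ and $k\ge1$ put
\[
G_n=X_{n:n}-X_{n-1:n}\,,\qquad V_n=\Var G_n\,,\qquad
\Delta^kV_n=\sum_{j=0}^k(-1)^j\binom kj V_{n+j}\,.
\]
With this sign convention, complete monotonicity of $(V_n)_n$ would mean that
$\Delta^kV_n\ge0$ for all $n$ and $k$. Call the pair $(n,k)$ \emph{good} if
$k\le5$ and $n\ge n_k$, where
\[
n_1=n_2=2\,,\qquad n_3=3\,,\qquad n_4=6\,,\qquad n_5=17\,.
\]

\begin{theorem}\label{th1}
If $\phi$ is convex, then $\Delta^kV_n\ge0$ for every good pair $(n,k)$; in
particular, $(V_n)_{n\ge2}$ is decreasing and convex. These inequalities are all
strict unless the distribution is shifted exponential, in which case $V_n$ is
constant.
\end{theorem}

No pair can be added to the list. By a \emph{truncated exponential} distribution
we mean that of $\min(Y,M)$, where $Y$ is standard exponential and $0<M<\infty$;
its function $\phi$ is convex.\footnote{%
 Up to shift and scale, these distributions and the exponential one are the
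 equality cases in the logarithmic convexity of the mean
 \cite[Corollary~4]{Ts}. The atom at $M$ is inessential here; see Remark
 \ref{rem}.}

\begin{theorem}\label{th2}
(a) If $n\ge2$, $k\ge1$ and $(n,k)$ is not good, then $\Delta^kV_n<0$ for some
truncated exponential distribution.

(b) If $n\ge3$, then $V_n>\sqrt{V_{n-1}V_{n+1}}$ for the truncated exponential
distribution with $M=\log\frac{n+1}2$.
\end{theorem}

Nor does it help to let the threshold for $n$ depend on the distribution.

\begin{theorem}\label{th3}
There is a square integrable distribution without atoms, whose function $\phi$
is convex, and infinitely differentiable on $\{x:0<F(x)<1\}$, such that

(a) for each $k\ge6$ we have $\Delta^kV_n<0$ for infinitely many $n$;

(b) $V_n>\sqrt{V_{n-1}V_{n+1}}$ for infinitely many $n$.
\end{theorem}

The dependence of expected spacings and expected order statistics on $n$ is also
studied by Li \cite{Li} and Watt \cite{Wa}. Stochastic comparison of spacings
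under monotone hazard rate goes back to Barlow and Proschan \cite{BP}.
Comparisons of that kind, like those in the increasing convex order \cite{KLX},
control $\Ex G_n^2$ and $(\Ex G_n)^2$ separately, but not their difference. For
\emph{decreasing} hazard rate, Kochar and Kirmani \cite{KK} compared normalized
spacings in the dispersive order, which does order variances. That method is
unavailable for increasing hazard rate: for the uniform distribution, $G_n$ and
$G_{n+1}$ have different laws with the same support $[0,1]$, so they are not
dispersively ordered. To my knowledge, even the case $k=1$ of Theorem \ref{th1}
is new.

We first write $\Delta^kV_n$ as a quadratic form in a positive measure. On the
diagonal, the sign of its kernel is settled by a monotonicity lemma and eight
explicit evaluations. A separate argument treats the points off the diagonal.

\medskip

Let $\phi$ be convex, and for $s>0$ put
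\[
Q(s)=\inf\{x:\phi(x)\ge s\}=\sup\{x:\phi(x)<s\}\,.
\]
This function is finite and increasing, and the second expression shows that it
is concave. Since $Q(s)\le x$ if and only if $s\le\phi(x)$, we may take
$X_i=Q(Y_i)$ with independent standard exponential $Y_i$. The variables
$U_i=1-\E^{-Y_i}$ are uniform on $(0,1)$. The right derivative $Q'$ is
nonnegative, decreasing and right continuous, so there is a positive, locally
finite measure $\alpha$ on $(0,1]$ with\footnote{%
 This is the measure $\D(-\nu_1)$ in the proof of \cite[Theorem~1]{Ts}, where it
 is shown that $\Ex G_n=\int p^n\,\alpha(\D p)$. Writing a spacing as the
 integral of an indicator also follows \cite{Ts}.}
\[
Q'(s)=\alpha\bigl((1-\E^{-s},1]\bigr)\qquad\text{for } s>0\,.
\]
It is concentrated at $1$ exactly when the distribution is shifted exponential.
Integrating $Q'$ from $Y_{n-1:n}$ to $Y_{n:n}$ and substituting $x=1-\E^{-s}$,
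we get
\begin{equation}\label{mix}
G_n=\int_{(0,1]}T_n(p)\,\alpha(\D p)\,,\qquad
T_n(p)=\int_0^p\mathbf 1_{\{U_{n-1:n}\le x<U_{n:n}\}}\,\frac{\D x}{1-x}\,.
\end{equation}
For the truncated exponential distribution, $\alpha$ is the unit mass at
$p=1-\E^{-M}$, and $G_n=T_n(p)$.

Given $n\ge2$ and $k\ge1$, we denote
\begin{gather*}
h(x)=x^n(1-x)^k\,,\qquad I(p)=\int_0^px^n(1-x)^{k-2}\,\D x\,,\\
C(p,q)=\Delta^k\Cov\bigl(T_n(p),T_n(q)\bigr)\,,
\end{gather*}
the difference being taken in $n$.

\begin{lemma}\label{kernel}
If $\phi$ is convex, then
$\Delta^kV_n=\iint C(p,q)\,\alpha(\D p)\,\alpha(\D q)$. The kernel $C$ is
symmetric and continuous on $[0,1]^2$, $C(1,1)=0$, and for $p\le q$, $p<1$,
\begin{equation}\label{C}
\begin{split}
C(p,q)&=\int_0^ph'(x)\,\frac{p+q-2x}{1-x}\,\D x-h(pq)\\
&=(2-p-q)\,I(p)+\frac{q-p}{1-p}\,h(p)-h(pq)\,.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
For $x\le y$, the interval $[U_{n-1:n},U_{n:n})$ contains both $x$ and $y$ with
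probability $nx^{n-1}(1-y)$. Hence $\Ex T_n(p)=p^n$ and, for $p\le q$,
\begin{equation}\label{second}
\begin{split}
\Ex T_n(p)T_n(q)
&=\int_0^p\!\!\int_0^q\frac{n\min(x,y)^{n-1}}{1-\min(x,y)}\,\D y\,\D x\\
&=\int_0^pnx^{n-1}\,\frac{p+q-2x}{1-x}\,\D x\,.
\end{split}
\end{equation}
By \eqref{mix} and Tonelli's theorem, the integrals of $\Ex T_n(p)T_n(q)$ and
$(pq)^n$ against $\alpha\otimes\alpha$ are $\Ex G_n^2$ and $(\Ex G_n)^2$. Both
are finite, so we may subtract them and apply $\Delta^k$ under the integral
sign. Since $\Delta^kx^n=h(x)$, this gives the representation of $\Delta^kV_n$
and the first line of \eqref{C}. The second line follows on integrating by
parts, because
\begin{equation}\label{w}
\frac{p+q-2x}{1-x}=2-\frac{2-p-q}{1-x}\,.
\end{equation}
Finally, $\Var T_n(1)=1$ for all $n$, so $C(1,1)=0$. Continuity at $(1,1)$
follows from $h(1)=0$ and $0\le(2-p-q)I(p)\le2(1-p)\log\frac1{1-p}$.
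\end{proof}

On the diagonal, for $0<p<1$, formula \eqref{C} reads
\begin{equation}\label{diag}
C(p,p)=h(p^2)\bigl(\rho_{n,k}(p)-1\bigr)\,,\qquad
\rho_{n,k}(p)=\frac{2I(p)}{p^{2n}(1-p)^{k-1}(1+p)^k}\,.
\end{equation}
The function $\rho_{n,k}$ makes sense for all real $n\ge2$ and $k\ge1$. The bound
\[
\rho_{n,k}(p)\ge2^{1-k}p^{-2n}\int_0^p\frac{x^n}{1-x}\,\D x
\]
shows that it tends to infinity as $p\to0$ and as $p\to1$, locally uniformly in
$(n,k)$. Therefore
\[
m(n,k)=\min_{0<p<1}\rho_{n,k}(p)
\]
is attained and is continuous in $(n,k)$.

\begin{lemma}\label{mono}
For real $n\ge2$ and $k\ge1$, the function $m(n,k)$ is increasing in $n$ and
decreasing in $k$.
\end{lemma}

\begin{proof}
Let $p$ minimize $\rho_{n,k}$. Let $\xi$ be a random variable with density
$x^n(1-x)^{k-2}/I(p)$ on $(0,p)$, and let $Z=\xi/p^2$. With $p$ held fixed,
\begin{equation}\label{partial}
\frac{\partial}{\partial n}\log\rho_{n,k}(p)=\Ex\log Z\,,\qquad
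\frac{\partial}{\partial k}\log\rho_{n,k}(p)=\Ex\log\frac{1-\xi}{1-p^2}\,.
\end{equation}
We claim that $\Ex\log Z>0$. Put
\[
H=\frac{p^{n+1}(1-p)^{k-1}}{I(p)}>0\,,\qquad
\delta=n(1-p)-\frac{kp^2}{1+p}\,,
\]
and note that $(n+k)p^2=n-(1+p)\delta$. The equation
$(\log\rho_{n,k})'(p)=0$, multiplied by $p(1-p)$, says that $H=p+2\delta$. In
particular, $\delta>-p/2$. Integrating the derivatives of $x^{n+1}(1-x)^{k-1}$
and $x^n(1-x)^{k-1}$ over $(0,p)$, we obtain
\[
n+1-(n+k)\,\Ex\xi=H\,,\qquad n\,\Ex\frac1\xi-(n+k-1)=\frac Hp\,.
\]
In terms of $Z$ and $\delta$ these identities become
\[
\Ex(Z-1)=\frac{(1-p)(1-\delta)}{n-(1+p)\delta}\,,\qquad
\Ex\Bigl(1-\frac1Z\Bigr)=\frac{(1-p)\delta}n\,.
\]

If $\delta\ge0$, the claim follows, since $\log z>1-\frac1z$ for $z\ne1$.

Suppose that $\delta<0$. Then $n-(1+p)\delta\le n(1-\delta)$, so
$\Ex(Z-1)\ge\frac{1-p}n$. The values of $Z$ lie in $(0,1/p)$, where the second
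derivative of $z\log z$ is at least $p$. On this interval, therefore,
$z\log z\ge z-1+\frac p2(z-1)^2$, that is,
\[
\log z\ge\Bigl(1-\frac p2\Bigr)\Bigl(1-\frac1z\Bigr)+\frac p2\,(z-1)\,.
\]
Hence $\Ex\log Z\ge\frac{1-p}n\bigl((1-\frac p2)\delta+\frac p2\bigr)$, which is
positive because $\delta>-p/2$. The claim is proved.

By Jensen's inequality the claim gives $\Ex\xi>p^2$, and then
$\Ex\log(1-\xi)\le\log(1-\Ex\xi)<\log(1-p^2)$. So the first derivative in
\eqref{partial} is positive and the second is negative. Consequently, for all
small $\eps>0$,
\[
m(n,k+\eps)\le\rho_{n,k+\eps}(p)<m(n,k)\,,
\]
and likewise $m(n-\eps,k)<m(n,k)$ if $n>2$. Thus, on any compact interval, the
continuous function $m(n,\cdot)$ can attain its minimum only at the right
endpoint, and $m(\cdot,k)$ only at the left endpoint.
\end{proof}

From now on $n$ and $k$ are integers again.

\begin{lemma}\label{table}
If $(n,k)$ is good, then $m(n,k)>1$. Otherwise $m(n,k)<1$.
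\end{lemma}

\begin{proof}
By Lemma \ref{mono} it is enough to show that
\begin{gather*}
m(2,2),\quad m(3,3),\quad m(6,4),\quad m(17,5)\quad\text{are greater than }1,\\
m(2,3),\quad m(5,4),\quad m(16,5),\quad\lim_{n\to\infty}m(n,6)
\quad\text{are less than }1.
\end{gather*}
For $k\ge2$, repeated integration by parts gives
\[
I(p)=\sum_{j=1}^{k-1}c_j\,p^{n+j}(1-p)^{k-1-j}\,,\qquad
c_j=\frac{(k-2)!\;n!}{(k-1-j)!\,(n+j)!}\,.
\]
So the function $r_{n,k}(y)=\rho_{n,k}\bigl(\frac1{1+y}\bigr)$, $y>0$, is
rational:
\[
r_{n,k}(y)=\frac{2(1+y)^{n+k}}{(2+y)^k}\sum_{j=1}^{k-1}c_jy^{-j}\,.
\]
The first three upper bounds follow from
\[
r_{2,3}(1)=\tfrac{80}{81}\,,\qquad r_{5,4}(\tfrac13)=0.9788\ldots\,,\qquad
r_{16,5}(0.135)=0.9973\ldots
\]
For the fourth, take $u=\frac{11}4$; then
\begin{equation}\label{six}
\lim_{n\to\infty}r_{n,6}\Bigl(\frac un\Bigr)
=\frac{\E^u\,(u^4+4u^3+12u^2+24u+24)}{32u^5}=0.9981\ldots
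\end{equation}

In all four lower bounds $n\ge k$, and then $\log r_{n,k}(y)$ is a convex
function of $t=\log y$. Indeed, $\log\sum c_j\E^{-jt}$ is convex, and the second
derivative in $t$ of the remaining terms is
$\frac{(n+k)y}{(1+y)^2}-\frac{2ky}{(2+y)^2}>0$. The first derivative of
$\log r_{n,k}$ in $t$ is
\[
\sigma(y)=\frac{(n+k)y}{1+y}-\frac{ky}{2+y}
-\frac{\sum jc_jy^{-j}}{\sum c_jy^{-j}}\,.
\]
If $\sigma(y_0)<0<\sigma(y_1)$, the minimum is attained between $y_0$ and $y_1$.
The tangent line at $t=\log y_0$ and Bernoulli's inequality then give
\[
m(n,k)\ge r_{n,k}(y_0)\Bigl(\frac{y_1}{y_0}\Bigr)^{\sigma(y_0)}
\ge r_{n,k}(y_0)\Bigl(1+\sigma(y_0)\,\frac{y_1-y_0}{y_0}\Bigr)\,.
\]
The table below completes the proof. The points $y_0,y_1$ are exact; the values
of $r_{n,k}$ and $\sigma$ are rational numbers, shown with error less than
$10^{-5}$.
\[
\begin{array}{c|ll|ccc|l}
(n,k)&y_0&y_1&r_{n,k}(y_0)&\sigma(y_0)&\sigma(y_1)&m(n,k)\\ \hline
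(2,2)&0.5&0.6&1.08000&-0.06667&0.03846&>1.06\\
(3,3)&0.4&0.45&1.02126&-0.11905&0.00336&>1.006\\
(6,4)&0.28&0.29&1.00177&-0.01639&0.04698&>1.001\\
(17,5)&0.127&0.128&1.00103&-0.01806&0.00425&>1.0008
\end{array}
\]
\end{proof}

\begin{lemma}\label{off}
Let $(n,k)$ be good. If $C$ has a local minimum at a point $(p,q)$ with
$0<p<q<1$, then $C(p,q)>0$.
\end{lemma}

\begin{proof}
Put $b(x)=\frac{h'(x)}{1-x}$ and $B(p)=\int_0^pb(x)\,\D x$. By \eqref{C} and
\eqref{w}, everywhere in the triangle $0<p<q<1$,
\begin{equation}\label{CB}
C(p,q)=2h(p)-(2-p-q)B(p)-h(pq)\,.
\end{equation}
The derivative of $C$ with respect to $p$ along a hyperbola $pq=\mathrm{const}$
equals
\[
\frac{\partial C}{\partial p}-\frac qp\,\frac{\partial C}{\partial q}
=\frac{q-p}p\,g(p)\,,\quad\text{where}\quad
g(p)=p\,b(p)-B(p)=\int_0^px\,b'(x)\,\D x\,.
\]
At the local minimum we therefore have $g(p)=0$ and $b'(p)\ge0$.

The function $\ell(x)=k-n\frac{1-x}x$ increases from $-\infty$ to $k$ on
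$(0,1)$, and differentiation gives
\[
b(x)=-\frac{h(x)\,\ell(x)}{(1-x)^2}\,,\qquad
b'(x)=\frac{h(x)\,P(\ell(x))}{(1-x)^3}\,,
\]
where $P(v)=v^2-v-k-\frac1n(k-v)^2$. This polynomial is convex, and $P(0)<0$.
Let $v=\ell(p)$, so that $P(v)\ge0$. If $v\le0$, then $P>0$ on $(-\infty,v)$;
hence $b'>0$ on $(0,p)$, contradicting $g(p)=0$. Thus
\[
0<v<k\qquad\text{and}\qquad v(v-1)>k\,.
\]
This is impossible for $k\le2$. It implies $v>2$ for $k=3$, and $v>\frac52$ for
$k=4,5$. Since $n\ge n_k$, the number $\frac{nv}{k-v}$ exceeds $6$, $10$, $17$
for $k=3,4,5$ respectively. In each case it exceeds $2^{k-1}$.

Let $\theta=\frac{2-p-q}{1-p}\in(1,2)$. Using $B(p)=p\,b(p)$ and
$\frac p{1-p}=\frac n{k-v}$, we find
\[
-(2-p-q)B(p)=\theta\,\frac{nv}{k-v}\,h(p)>\theta^kh(p)=p^n(2-p-q)^k\ge h(pq)\,,
\]
the last step because $1-pq\le2-p-q$. By \eqref{CB}, $C(p,q)>2h(p)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
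Let $(n,k)$ be good, and consider $C$ on the closed triangle $0\le p\le q\le1$.
It vanishes on the side $p=0$ and at $(1,1)$. On the rest of the boundary it is
positive: for $0<p<1$ we have $C(p,1)=(1-p)I(p)>0$ by \eqref{C}, and $C(p,p)>0$
by \eqref{diag} and Lemma \ref{table}. The minimum of $C$ over the triangle is
at most $0$, so by Lemma \ref{off} it is not attained at any interior point.
Hence this minimum is $0$, and $C>0$ in the interior.

By symmetry, $C>0$ on $(0,1]^2\setminus\{(1,1)\}$. Lemma \ref{kernel} now gives
$\Delta^kV_n>0$ unless $\alpha$ is concentrated at $1$. In that case the
distribution is shifted exponential and $V_n=\alpha(\{1\})^2$ for all $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
(a) By Lemma \ref{table} there is $p\in(0,1)$ with $\rho_{n,k}(p)<1$. Take
$M=-\log(1-p)$. Then $\Delta^kV_n=C(p,p)<0$ by \eqref{diag}.\footnote{%
 For example, $M=\log2$ gives $V_2-3V_3+3V_4-V_5=-\frac1{3072}$.}

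(b) Here $p=1-\E^{-M}=\frac{n-1}{n+1}$. Integrating by parts in \eqref{second},
\[
V_j=2(1-p)\int_0^p\frac{x^j}{(1-x)^2}\,\D x-p^{2j}\qquad\text{for all }j\ge2\,,
\]
and so
\[
p^2V_{n-1}-2pV_n+V_{n+1}
=2(1-p)\int_0^px^{n-1}\frac{(p-x)^2}{(1-x)^2}\,\D x-p^{2n}(1-p)^2\,.
\]
Since $(1-x)^2\ge4(1-p)(p-x)$, the first term on the right is at most
\[
\frac12\int_0^px^{n-1}(p-x)\,\D x=\frac{p^{n+1}}{2n(n+1)}
=\frac18\Bigl(1+\frac1n\Bigr)p^{1-n}\cdot p^{2n}(1-p)^2\,.
\]
By convexity of $1/x$ we have
$\log\frac1p=\int_{n-1}^{n+1}\frac{\D x}x\le\frac1{n-1}+\frac1{n+1}$. Hence the
logarithm of $(1+\frac1n)p^{1-n}$ is at most $\frac1n+2-\frac2{n+1}\le2$, and
\begin{equation}\label{logc}
p^2V_{n-1}-2pV_n+V_{n+1}\le-\Bigl(1-\frac{\E^2}8\Bigr)p^{2n}(1-p)^2<0\,.
\end{equation}
It follows that $2pV_n>p^2V_{n-1}+V_{n+1}\ge2p\sqrt{V_{n-1}V_{n+1}}$.
\end{proof}

For the last theorem we prescribe a distribution through $Q'$. Given a bounded
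decreasing function $\beta:[0,\infty)\to[0,\infty)$, let $G_n[\beta]$ be the
integral of $\beta$ from $Y_{n-1:n}$ to $Y_{n:n}$, and let $V_n[\beta]$ be its
variance. These are $G_n$ and $V_n$ for $X_i=\int_0^{Y_i}\beta(s)\,\D s$. By
dominated convergence, each $V_n[\beta]$ is continuous under uniformly bounded,
almost everywhere convergence of $\beta$.

\begin{proof}[Proof of Theorem \ref{th3}]
We use two families of linear expressions, each with its own truncation levels:
\begin{align*}
\Lambda_n&=\Delta^6V_n\,, & p_n&=\frac n{n+11/4}\,;\\
\Lambda_n&=p_n^2V_{n-1}-2p_nV_n+V_{n+1}\,, & p_n&=\frac{n-1}{n+1}\,.
\end{align*}
In both cases let $M_n=-\log(1-p_n)$, so that $M_n\to\infty$. In both cases
there is $c>0$ such that
\begin{equation}\label{poly}
\Lambda_n[\mathbf 1_{[0,M_n)}]\le-c\,n^{-6}\qquad\text{for all large }n\,.
\end{equation}
For the first family this follows from \eqref{diag} and \eqref{six}, since
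$n^6p_n^{2n}(1-p_n^2)^6$ has a positive limit. For the second it follows from
\eqref{logc}.

Fix $a>0$ and a bounded decreasing $\beta\ge0$ with bounded support. Then
$G_n[\beta]\le\beta(0)\,T_n(p)$ for some $p<1$. By \eqref{second} and \eqref{w},
$\Ex T_n(q)^2\le2q^n$ for all $q\le1$. So $G_n[\beta]$ is exponentially small in
$L_2$, while all $T_n(q)$ are bounded in $L_2$. By the Cauchy--Schwarz
inequality,
\[
\Lambda_n[\beta+a\mathbf 1_{[0,M_n)}]
=a^2\Lambda_n[\mathbf 1_{[0,M_n)}]+O(p^{n/2})\,,
\]
and by \eqref{poly} this is negative for all large $n$.

Now start from $\beta_0=0$ and $\eps_0=1$. At step $j=1,2,\dots$ use the first
family if $j$ is odd and the second if $j$ is even. Put
$a_j=2^{-j}\min(\eps_0,\dots,\eps_{j-1})$ and choose $N_j>j$ so large that
\[
M_{N_j}>j\qquad\text{and}\qquad
\Lambda_{N_j}[\beta_{j-1}+a_j\mathbf 1_{[0,M_{N_j})}]<0\,.
\]
Smooth the indicator in a small neighborhood of $M_{N_j}$. This yields a
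decreasing $C^\infty$ function $\chi_j$ with bounded support, equal to $1$ on
$[0,j]$, such that $\beta_j=\beta_{j-1}+a_j\chi_j$ still satisfies
$\Lambda_{N_j}[\beta_j]<0$. Choose $\eps_j>0$ so that $\Lambda_{N_j}[\beta]<0$
whenever $\sup|\beta-\beta_j|\le\eps_j$.

The function $\beta=\sum_ja_j\chi_j$ is within $\eps_j$ of $\beta_j$, so
$\Lambda_{N_j}[\beta]<0$ for every $j$. It is bounded, positive and decreasing.
It is also $C^\infty$, since on a bounded interval all but finitely many terms
are constant. Thus $Q(s)=\int_0^s\beta$ is a concave $C^\infty$ diffeomorphism
of $(0,\infty)$ onto an interval, on which $\phi=Q^{-1}$. As
$0\le Q(Y)\le\beta(0)Y$, the distribution of $Q(Y)$ has the regularity and
integrability stated in the theorem.

The even steps give (b), as at the end of the proof of Theorem \ref{th2}. The
odd steps give (a) for $k=6$. By Theorem \ref{th1} the sequence $V_n$ converges,
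so $\Delta^kV_n\to0$ for each $k\ge1$. If $\Delta^{k+1}V_n\ge0$ for all large
$n$, then $\Delta^kV_n$ eventually decreases to $0$, and so is eventually
nonnegative. Hence (a) for $k$ implies (a) for $k+1$.
\end{proof}

\begin{remark}\label{rem}
Each example in Theorem \ref{th2} can be replaced by a distribution on
$(0,\infty)$ with a smooth, bounded, strictly increasing hazard rate. Take
$\beta(s)=\eps+(1+\E^{(s-M)/\eps})^{-1}$. As $\eps\to0$ this tends boundedly and
almost everywhere to $\mathbf 1_{[0,M)}$, so the strict inequality persists for
small $\eps$.
\end{remark}

\begin{remark}
Assuming a log-concave density does not restore complete monotonicity. For the
uniform distribution on $(0,1)$,
\[
V_n=\frac n{(n+1)^2(n+2)}=\int_0^1x^n\,(2-2x+\log x)\,\D x\,.
\]
The integrand is negative near $0$, and a finite signed measure on $[0,1]$ is
determined by its moments. So $(V_n)_{n\ge2}$ is not the moment sequence of a
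positive measure on $[0,1]$, and by Hausdorff's theorem \cite[Ch.~III]{Wi} it is
not completely monotone. The exact set of valid pairs $(n,k)$ for log-concave
densities is not determined here.
\end{remark}

\end{document}
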